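\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{A Short Proof of Global Synchronization of Dense Pulse-Coupled Oscillator Networks Under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Wang gave a pulse-based mechanism that synchronizes the legitimate members of a network of $N$ oscillators of degree $d$, from arbitrary initial phases, when fewer than $d-\lfloor 2N/3\rfloor$ oscillators are Byzantine. In their model the legitimate oscillators start together, every pulse reaches all out-neighbors of its sender without delay, and pulses from one sender are at least $\epsilon$ apart. The separation $\epsilon$ is at most half a period, a bound that they leave implicit and that cannot be dropped. Their proof splits into scenarios and follows a cascade of firings through the network. We give a short proof of the same theorem with no scenarios and no cascade, by examining the legitimate oscillator that is last to start firing. The proof uses only the indegrees of legitimate oscillators. With one additional double count it also proves their theorem for unknown $N$, which assumes $d>\lfloor 3N/4\rfloor$ and fewer than $\lfloor d/6\rfloor$ attackers, including a case whose proof they omit.
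\end{abstract}

\begin{IEEEkeywords}
Pulse-Coupled Oscillators, Byzantine Attacks, Finite-Time Synchronization, Extremal Argument.
\end{IEEEkeywords}

\section{Introduction}

Pulse-coupled oscillators (PCOs) originated as models of cardiac pacemaker cells and fireflies \cite{peskin,mirollo}. They interact through anonymous pulses that carry no data, which makes them an inexpensive way to align clocks in a wireless network. Anonymity also makes them hard to protect, because a receiver cannot tell an attacker's pulse from any other.

Clock synchronization under Byzantine faults goes back to Lamport and Melliar-Smith \cite{lamport}. Srikanth and Toueg \cite{srikanth} solved it with two counting thresholds, a lower one at which a node joins a broadcast and a higher one at which it accepts the broadcast. The same device appears in Bracha's reliable broadcast \cite{bracha}, and Lenzen and Rybicki \cite{lenzen} give a version that transmits no clock values. For PCO networks that are not all-to-all, Wang and Wang \cite{wang-general} obtained synchronization under stealthy attacks when the initial phases lie within a half cycle.

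In \cite{wang}, the same authors removed both the stealthiness and the half-cycle restriction on dense networks. Their main theorem states that their Mechanism 1 synchronizes a network of $N$ oscillators of degree $d$ from any initial phases in the presence of $M<d-\lfloor 2N/3\rfloor$ attackers. Later work treats other mechanisms and models: \cite{yu} uses randomization to handle delays and inconsistent faults on complete graphs, and \cite{yan} handles unequal frequencies under restricted initial conditions. We know of no proof of the main theorem of \cite{wang} besides the original one.

That proof orders the legitimate oscillators by first firing time and selects number $\lfloor N/3\rfloor+1$. It then follows the cascade caused by this oscillator's pulse. An outdegree bound shows that the pulse triggers a large first wave, the first wave triggers a second, and together they reset all phases to $0$. The possibility of an earlier reset to $0$ forms a separate scenario, in which another triggering pulse is located and the cascade is run again.

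\begin{table*}[t]
\centering
\caption{Comparison of the two proofs of the main theorem.}
\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|c|c|c|c|}\hline
Proof & Oscillator examined & Cascade of firings & Early resets to $0$ & Degrees used\\ \hline
\cite{wang} & number $\lfloor N/3\rfloor+1$ to start firing & traced wave by wave & separate scenario, second cascade & in and out\\ \hline
This paper & last to start firing & not needed & excluded by the same count & in only\\ \hline
\end{tabular}
\end{table*}

We examine instead the \emph{last} legitimate oscillator to start firing. As long as it is silent, few oscillators can have fired, or they would have triggered it. So nobody has been reset to $0$ yet, and, since it is the last, all the remaining legitimate oscillators fire at exactly the moment it does. How they trigger one another never has to be worked out.

Table~\ref{tab} compares the two arguments. Within the model of \cite{wang}, which has a common starting time, delay-free broadcast, and a minimum pulse separation of at most half a period, our contributions are: 1) a short self-contained proof of the main theorem, with the same bounds on degree, attackers, and synchronization time; 2) the removal of all outdegree conditions when the thresholds of Mechanism 1 are computed from indegrees; 3) a complete proof of the second theorem of \cite{wang}, in which $N$ is unknown, $d>\lfloor 3N/4\rfloor$, and $M<\lfloor d/6\rfloor$.

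Several ingredients are not new, although we prove everything we use. The role of the silent first period, the threshold arithmetic, and the argument that synchronization persists come from \cite{wang}. The principle that one node's reaching the higher threshold forces every node past the lower one underlies the relay property in \cite{srikanth,bracha}. What we add is the use of the last oscillator to fire and the double count in Sec.~VI.

Secs.~II, III, and IV describe the network, the attackers, and the mechanism. Sec.~V proves the main theorem, and Sec.~VI treats unknown $N$.

\section{Preliminaries}

The network is a directed graph without loops on $N$ oscillators. If $(j,i)$ is an edge, we call $j$ an \emph{in-neighbor} of $i$, and $i$ receives without delay every pulse that $j$ emits. To \emph{fire} is to emit a pulse. Write $d_i^-$ and $d_i^+$ for the indegree and outdegree of $i$, and put
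\[
d_i=\min\{d_i^-,d_i^+\},\qquad d=\min_{1\le i\le N} d_i .
\]
We call $d$ the degree of the network. At most $N-d_i$ oscillators, counting $i$ itself, are not in-neighbors of $i$.

Each legitimate oscillator $i$ has a phase $\phi_i\in[0,2\pi]$. As in \cite{wang}, all of them start at one instant, which we take to be time $0$. The natural period is $T=2\pi$.

\emph{Definition 1 (Phase Synchronization)}: The legitimate oscillators are \emph{synchronized from time $\tau$} if, after $\tau$, their phases coincide and they fire exactly at the times $\tau+T,\tau+2T,\dots$.

\section{Attacker Model}

Of the $N$ oscillators, $M$ are Byzantine attackers and the others are legitimate. An attacker may fire at any times it likes, provided that consecutive pulses are more than $\epsilon$ apart. Its pulses, like all others, reach all of its out-neighbors. The constant $\epsilon$ is the time the channel needs to carry one pulse, and throughout
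\[
0<\epsilon\le T/2 .
\]
The upper bound is used tacitly in \cite{wang}, whose simulations take $\epsilon=0.01T$. Remark~\ref{rem:eps} shows that the main theorem is false without it.

\section{The Pulse-Based Synchronization Mechanism}

The two mechanisms of \cite{wang} differ only in a jump threshold $\theta_i$ and a reset threshold $\rho_i$. We state their common rules for a legitimate oscillator $i$.

\noindent\rule{\columnwidth}{0.1em}
\emph{Pulse-Based Synchronization Mechanism \cite{wang}:}\\
\rule{\columnwidth}{0.06em}
\begin{enumerate}
\item The phase $\phi_i$ increases at unit speed.
\item When $\phi_i$ reaches $2\pi$ at time $t$, oscillator $i$ fires, provided that $t>T$ and it has not already fired in $(t-\epsilon,t]$. Whether or not it fires, it is then reset to $0$ if it has received at least $\rho_i$ pulses in $(t-\epsilon,t]$, and to $\pi$ otherwise.
\item A pulse received at time $t$ makes $\phi_i$ jump to $2\pi$ if $\phi_i\in[\pi,2\pi]$ and, counting this pulse, either
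\begin{enumerate}
\item $i$ has received at least $\theta_i$ pulses in $[t-T/2,t]$ and was not reset to $0$ in $(t-T,t)$, or
\item $i$ has received at least $\theta_i$ pulses in $(t-\epsilon,t]$.
\end{enumerate}
Any other pulse leaves $\phi_i$ unchanged.
\end{enumerate}
\rule{\columnwidth}{0.1em}

\emph{Mechanism 1} is the choice
\begin{equation}\label{mech1}
\theta_i=d_i-\lfloor 2N/3\rfloor,\qquad \rho_i=\rho=\lfloor N/3\rfloor+1 .
\end{equation}
No oscillator, legitimate or not, fires twice in an interval $(t-\epsilon,t]$. The pulses received in such an interval therefore have distinct senders, and at most $M$ of them are attack pulses.

\begin{Remark}
As in \cite{wang}, simultaneous pulses are counted individually and processed one after another. Our proofs hold for any processing order, and whether the reset in rule 2 is decided at once or after all pulses of the instant have arrived.
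\end{Remark}

\section{Synchronization of PCO Networks in the Presence of Attacks}

The following is Theorem 1 of \cite{wang}, together with the time bound obtained in its proof. It includes the attack-free case $M=0$.

\begin{Theorem}\label{thm1}
In the model of Secs.~II and III, let $d>\lfloor 2N/3\rfloor$ and $M<d-\lfloor 2N/3\rfloor$. Under Mechanism 1, for all initial phases and all attacks, the legitimate oscillators are synchronized from some time $\tau\le 3T/2$.
\end{Theorem}

\begin{proof}
Since $\lfloor N/3\rfloor+\lfloor 2N/3\rfloor>N-2$ and $d_i-M>\lfloor 2N/3\rfloor\ge 2\lfloor N/3\rfloor$, every legitimate $i$ satisfies
\begin{equation}\label{count}
\theta_i+(N-d_i)\le\rho,\qquad d_i-M\ge 2\rho-1 .
\end{equation}
Together with the bound on $M$, this gives
\begin{equation}\label{order}
M<\theta_i\le\rho_i\le d_i-M .
\end{equation}

\emph{Part I (all legitimate oscillators are reset to $0$ together)}: No legitimate oscillator is reset to $0$ before its first firing. Indeed, up to time $T$ it counts at most $M<\rho$ pulses in rule 2, and after $T$ it fires as soon as it reaches $2\pi$. Moreover, its phase lies in $[\pi,2\pi]$ from time $T/2$ until it is reset to $0$. Hence its first firing occurs in $(T,3T/2]$.

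Let $z$ be a legitimate oscillator whose first firing is latest, and let $\tau$ be the time of that firing. Call an interval $[s-T/2,s]$ with $s<\tau$ a \emph{window}. We claim:
\begin{equation}\label{key}
\begin{gathered}
\text{in any window, fewer than $\theta_z$}\\
\text{in-neighbors of $z$ fire.}
\end{gathered}
\end{equation}
Otherwise one of them is legitimate, because $\theta_z>M$. The last pulse that $z$ receives in the window then arrives after $T$ and satisfies condition 3a. It makes $z$ fire before $\tau$, a contradiction.

By (\ref{key}) and (\ref{count}), fewer than $\theta_z+(N-d_z)\le\rho$ oscillators of the whole network fire in any window. This has two consequences.
\begin{enumerate}
\item[(i)] \emph{No legitimate oscillator is reset to $0$ before $\tau$.} A reset at $s<\tau$ would need $\rho$ distinct senders in $(s-\epsilon,s]$, which lies in a window.
\item[(ii)] \emph{Each legitimate $i$ receives at least $\rho_i$ pulses at $\tau$.} The finitely many legitimate firings before $\tau$ lie in $(T,\tau)$ and so fit in one window. Thus at most $\rho-1$ legitimate oscillators fire before $\tau$. By the choice of $\tau$ all the others fire at $\tau$, and they include at least $d_i-M-(\rho-1)\ge\rho$ in-neighbors of $i$.
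\end{enumerate}
By (i), each legitimate $i$ enters the instant $\tau$ with phase in $[\pi,2\pi]$. Unless it has been reset to $0$ earlier in this instant, the $\rho_i$-th pulse in (ii) takes it to $2\pi$ by condition 3b, since $\rho_i\ge\theta_i$, and rule 2 resets it to $0$.

\emph{Part II (they stay together with period $T$)}: Suppose that all legitimate oscillators are reset to $0$ at a time $u>T$. If any of them jumps in $(u,u+T)$, consider the first jump, made by $i$ at time $t$. Then $t\ge u+T/2$. Condition 3a fails because of the reset at $u$. Condition 3b fails because $t-\epsilon\ge u$, so that only attack pulses are counted, at most $M<\theta_i$ of them. So there is no jump, and all legitimate oscillators run freely and fire at $u+T$. Each then receives at least $d_i-M\ge\rho_i$ pulses and is reset to $0$ as above. Induction from $u=\tau$ completes the proof.
\end{proof}

\begin{Remark}\label{rem:eps}
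The bound $\epsilon\le T/2$ cannot be dropped. Let $\epsilon>T/2$ and take the all-to-all network with $N=7$ and $M=1$, so that $\theta_i=2$ and $\rho=3$. If the six legitimate oscillators fire together at time $u$, each receives five legitimate pulses and is reset to $0$. An attack pulse at $u+T/2$ finds them at phase $\pi$ with those five pulses less than $\epsilon$ old. They jump and are reset to $0$ again, so they miss the firing due at $u+T$. The attacker can repeat this at arbitrarily late times. The proof in \cite{wang} uses the bound where it counts only attack pulses toward condition 3b after synchronization.
\end{Remark}

The proof of Theorem~\ref{thm1} never asks how many oscillators receive a given pulse, so it needs no outdegree condition.

\begin{Corollary}
In the model of Secs.~II and III, suppose that $d_i^->M+\lfloor 2N/3\rfloor$ for every legitimate $i$, and run Mechanism 1 with $d_i^-$ in place of $d_i$ in (\ref{mech1}). Then the conclusion of Theorem~\ref{thm1} holds.
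\end{Corollary}

\begin{proof}
The proof above uses only that $M+\lfloor 2N/3\rfloor<d_i\le d_i^-$ for each legitimate $i$.
\end{proof}

\section{Extension to the Case where $N$ is Unknown}

\emph{Mechanism 2} of \cite{wang} follows the rules of Sec.~IV with thresholds that do not involve $N$:
\[
\theta_i=\lfloor d_i/6\rfloor,\qquad \rho_i=\lfloor d_i/3\rfloor .
\]
The next statement is Theorem 2 of \cite{wang}, again with the time bound. To prove it we apply (\ref{key}) to all the oscillators that are last to start firing.

\begin{Theorem}\label{thm2}
In the model of Secs.~II and III, let $d>\lfloor 3N/4\rfloor$ and $M<\lfloor d/6\rfloor$. Under Mechanism 2, for all initial phases and all attacks, the legitimate oscillators are synchronized from some time $\tau\le 3T/2$.
\end{Theorem}

\begin{proof}
The hypotheses give (\ref{order}) and $N<4d/3$. Apart from the derivation of (i) and (ii) from (\ref{key}), Parts I and II above use no property of the thresholds other than (\ref{order}), with $\rho_i$ read for $\rho$. So we define $\tau$ as before and need only prove (i) and (ii).

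Let $Z$ be the set of legitimate oscillators whose first firing is at $\tau$. Every member of $Z$ satisfies (\ref{key}). Choose $z\in Z$ of largest degree and put $D=d_z\ge d$. The legitimate firings before $\tau$ fit in one window, so fewer than $\theta_z$ legitimate in-neighbors of $z$ lie outside $Z$. Therefore
\begin{equation}\label{Z}
|Z|>D-M-\theta_z>\frac{5D-d}{6}\ge\frac{2d}{3}.
\end{equation}
The number of pulses that a legitimate $i$ receives at $\tau$ is thus at least
\[
|Z|-(N-d_i)>d_i-2d/3\ge d_i/3\ge\rho_i ,
\]
which proves (ii).

Suppose that (i) fails. Then some set $S$ of exactly $\lfloor d/3\rfloor>d/3-1$ oscillators fires within one window. By (\ref{key}), each $y\in Z$ has at most $D/6-1$ in-neighbors in $S$. So more than $(2d-D)/6$ members of $S$ are not in-neighbors of $y$. For $y=z$ this gives
\[
\frac{2d-D}{6}<N-D<\frac{4d}{3}-D ,
\]
and hence $5D<6d$. Now count the pairs $(j,y)\in S\times Z$ that are not edges. Each $j$ has outdegree at least $d$, so it lies in at most $N-d<d/3$ such pairs. With (\ref{Z}) we obtain
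\[
\frac{5D-d}{6}\cdot\frac{2d-D}{6}<|S|\,(N-d)<\frac{d^2}{9}.
\]
This rearranges to $(D-d)(6d-5D)<0$, which contradicts $d\le D<6d/5$. Hence (i) holds.
\end{proof}

\begin{Remark}
In \cite{wang}, the case of an early reset under Mechanism 2 (Scenario 2.2 there) is omitted as analogous to the corresponding case under Mechanism 1. That argument rests on $\theta_i+(N-d_i)\le\rho_k$ for all legitimate $i$ and $k$, which can fail under Mechanism 2. For $N=40$ and all degrees equal to $31$, the two sides are $14$ and $10$. The double count above supplies the missing step.
\end{Remark}

\section{Conclusions}

The main theorem of \cite{wang} follows from one observation about the last legitimate oscillator to start firing: before it fires, at most $\lfloor N/3\rfloor$ oscillators fire in any half period. This both excludes early resets and forces a simultaneous firing large enough to reset every legitimate oscillator. The same viewpoint, with a double count, proves the theorem of \cite{wang} for unknown $N$. Both proofs rely on the common starting time and the delay-free broadcast of the original model. The question of different starting times, raised in \cite{wang}, is not addressed here.

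\end{document}
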